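\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VCdim}{\operatorname{VCdim}}
\newcommand{\SSD}{\operatorname{SSD}}
\newcommand{\DOM}{\operatorname{DOM}}
\newcommand{\AI}{\operatorname{AI}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Dw}{D^{\mathrm{worst}}}
\newcommand{\Rw}{R^{\mathrm{worst}}}
\newcommand{\sub}{\preceq}
\newcommand{\eps}{\varepsilon}

\title{Sharp Bounds for the Learning and Communication Complexity of Subsequence Containment}
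\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether a string of length $n$ contains a string of length $k$ as a subsequence. DiCicco and Reichman showed that the associated binary classifiers have VC dimension between $k/5$ and $k$ when $n\ge 6k/5$. We determine this dimension up to an additive $o(k)$, for all $n\ge k$ and every fixed alphabet. For binary strings it is $kH(\min\{n/k-1,1/2\})+o(k)$, where $H$ is the binary entropy. In particular, it is $(1-o(1))k$ once $n\ge 3k/2$. We obtain equally sharp formulas for subsequences of unrestricted length and for supersequence classifiers. We also determine the randomized communication complexity of the problem under the worst-case partition, which was known to lie between $\Omega(k)$ and $O(k\log n)$. For $6\le k\le n/2$ it is $\Theta(k\log\log(2n/k))$ over two letters and $\Theta(k\log(n/k))$ over every larger fixed alphabet.
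\end{abstract}

\section{Introduction}

A string $y$ of length $k$ is a \emph{subsequence} of a string $x$ of length $n$ if it can be obtained from $x$ by deleting characters. Fixing $y$ gives a classifier, which accepts the strings $x$ that contain it. The number of examples needed to learn such a classifier is governed by the VC dimension of the family. Dividing the characters of $x$ and $y$ between two players, Alice and Bob, gives a communication problem.

DiCicco and Reichman \cite{DR} studied both questions. Their theorem on learning places the VC dimension of binary subsequence classifiers between $k/5$ and $k$ for $n\ge 6k/5$, and between $n/3$ and $n+1$ when the length of $y$ is unrestricted. They left larger alphabets open. For the worst-case partition, their results place the randomized communication complexity between $\Omega(k)$ and $O(k\log n)$. We know of no later improvement of these bounds.

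Our main result determines the VC dimension up to an additive $o(k)$, for all lengths and every fixed alphabet. If $d$ strings are shattered, then each has at least $2^{d-1}$ distinct subsequences of length $k$. We show that, to first order, this is the only restriction on $d$. The same construction settles supersequence classifiers, where $x$ is fixed and $y$ is classified.

We also close the gap in randomized communication. The answer depends on the alphabet. Over two letters, randomness reduces the cost per character of $y$ exponentially. Over three or more letters, it saves only a constant factor. Table~\ref{tab} compares the old and new bounds for binary strings.

\begin{table}[H]
\caption{Binary strings. The earlier lower bounds of $k/5$ assume $n\ge6k/5$, and the last row assumes $6\le k\le n/2$. The notation is defined below.}
\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.25}
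\begin{tabular}{|l|c|c|c|}
\hline
 & Lower \cite{DR} & Upper \cite{DR} & This paper\\
\hline
$\VCdim(\HH^n_k)$ & $k/5$ & $k$ & $kH(\min\{n/k-1,1/2\})+o(k)$\\
$\VCdim(\HH^n_*)$ & $n/3$ & $n+1$ & $n\log\frac{1+\sqrt5}{2}+o(n)$\\
$\VCdim(\GG^n_k)$ & $k/5$ & $nH(k/n)+1$ if $k\ge n/2$ & $nH(k/n)+o(n)$\\
$\VCdim(\GG^n_*)$ & $n/3$ & $n$ & $n-o(n)$\\
$\Rw(\SSD^n_k)$ & $\Omega(k)$ & $O(k\log n)$ & $\Theta(k\log\log(2n/k))$\\
\hline
\end{tabular}
\end{center}
\end{table}

The shattered sets of \cite{DR} come from set disjointness, with a separate constant-size gadget for each example. This loses a constant factor. We instead divide the classifier into blocks of logarithmic length. Each block names a group of examples, and the \emph{position} of the block determines the labels of that group. The gadgets needed to search for a name are shared by so many examples that their total length is negligible.

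\subsection{Definitions}

Throughout, $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, and implied constants may depend on $q$ only. Logarithms are to base two, and $[m]=\{1,\dots,m\}$. We use $H$ for both Shannon entropy and the binary entropy function.

\begin{definition}[Subsequence detection]
We write $y\sub x$ if the \emph{pattern} $y$ is a subsequence of the \emph{text} $x$. The problem of deciding this for $x\in\Sigma^n$ and $y\in\Sigma^k$ is denoted $\SSD^n_k$. The \emph{greedy embedding} matches each character of $y$ in turn to its first occurrence after the previous match. It succeeds if and only if $y\sub x$.
\end{definition}

\begin{lemma}[Padding]\label{lem:pad}
Suppose $k'<k$ and $n'-k'\le n-k$. Then appending fixed suffixes turns every instance of $\SSD^{n'}_{k'}$ into an instance of $\SSD^n_k$ with the same answer.
\end{lemma}
\begin{proof}
Let $a=k-k'\ge1$ and $b=(n-k)-(n'-k')\ge0$. Since $y0^a$ ends in $0$, we have $y0^a\sub x0^a1^b$ if and only if $y0^a\sub x0^a$. The latter is equivalent to $y\sub x$.
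\end{proof}

\subsubsection{Communication Complexity}

We write $D(f)$ for deterministic communication complexity, and $R(f)$ for public-coin randomized complexity with error at most $1/3$. See \cite{KN} for background.

\begin{definition}[Worst-case bi-partition]
A \emph{bi-partition} assigns each position of $x$ and $y$ to one of the players, and is known to both. The maxima of $D(\SSD^n_k)$ and $R(\SSD^n_k)$ over all bi-partitions are denoted $\Dw(\SSD^n_k)$ and $\Rw(\SSD^n_k)$.
\end{definition}

\begin{definition}[Dominance and augmented indexing]
In $\DOM^t_M$, Alice and Bob hold vectors $a,b\in\{0,\dots,M-1\}^t$, respectively, and decide whether $a_j\le b_j$ for all $j$.

In $\AI^t_N$, Bob holds $Z_1,\dots,Z_t\in\{0,1\}^N$. For each $j$, Alice holds a pair $X_j$ consisting of an index $I_j\in[N]$ and the first $I_j-1$ bits of $Z_j$. They decide whether $Z_j[I_j]=1$ for all $j$.
\end{definition}

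We use two known results. The first is the lower bound for set disjointness, which becomes $\DOM^t_2$ when Bob complements his set.

\begin{theorem}[\cite{KS,Raz}]\label{th:disj}
$R(\DOM^t_2)=\Omega(t)$.
\end{theorem}

An \emph{equality query} tells both players whether a string chosen by Alice equals a string chosen by Bob. Sending a bit is a special case.

\begin{theorem}[\cite{HR}, building on \cite{FRPU,Nis}]\label{th:eq}
If $f$ is computed by a deterministic protocol consisting of at most $T\ge1$ adaptive equality queries, then $R(f)=O(T)$.
\end{theorem}

\subsubsection{Learning Complexity}

\begin{definition}[Subsequence and supersequence classifiers]
The class $\HH^n_k$ has one classifier for each $y\in\Sigma^k$, which accepts those $x\in\Sigma^n$ with $y\sub x$. The class $\GG^n_k$ has one classifier for each $x\in\Sigma^n$, which accepts those $y\in\Sigma^k$ with $y\sub x$. A star in place of $n$ or $k$ removes the corresponding restriction on length.
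\end{definition}

\begin{definition}[VC dimension]
A class \emph{shatters} a set of examples if its classifiers produce every possible labeling of that set. Its VC dimension is the maximum size of a set that it shatters.
\end{definition}

\begin{definition}[Rates]
For $\tau\ge0$, let $h_q(\tau)$ be the maximum entropy of a distribution on $\{0,\dots,q-1\}$ with mean at most $\tau$. For $0\le\alpha\le1$, let
\[
g_q(\alpha)=H(\alpha)+(1-\alpha)\log(q-1).
\]
Let $\varphi_q>1$ be the solution of $\sum_{i=1}^q\varphi_q^{-i}=1$. For $m\ge4$, put $\eps_m=(\log\log m)/\log m$.
\end{definition}

\begin{example}
We have $h_2(\tau)=H(\min\{\tau,1/2\})$, and $\varphi_2$ is the golden ratio. For every $q$, we have $h_q(\tau)=\log q$ if and only if $\tau\ge(q-1)/2$.
\end{example}

\subsection{Summary of results}

We begin with communication.

\begin{theorem}\label{th:cc}
For all $k\ge6$ and $n\ge2k$, we have $\Dw(\SSD^n_k)=\Theta(k\log(n/k))$ and
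\[
\Rw(\SSD^n_k)=
\begin{cases}
\Theta(k\log\log(2n/k)) & \text{if } q=2,\\
\Theta(k\log(n/k)) & \text{if } q\ge3.
\end{cases}
\]
\end{theorem}

The deterministic statement is a small refinement of \cite{DR}, included for comparison.

\begin{proof}[Proof Idea]
A binary string with $2k$ runs contains every pattern of length $k$. Each player may therefore assume that their part of the text has few runs, and the greedy embedding then reduces to $O(k)$ comparisons of positions. Conversely, binary subsequence detection can express a conjunction of $\Omega(k)$ comparisons. With a third letter, Alice can also point at individual bits of Bob's input, which is harder.
\end{proof}

The next theorem is our main result.

\begin{theorem}\label{th:sub}
For all $n\ge k\ge4$,
\begin{enumerate}
\item $\displaystyle k\,h_q\Big(\frac{n-k}{k}\Big)-O(k\eps_k)\le\VCdim(\HH^n_k)\le k\,h_q\Big(\frac{n-k}{k}\Big)+1$.
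\item $n\log\varphi_q-O(n\eps_n)\le\VCdim(\HH^n_*)\le n\log\varphi_q+O(1)$.
\end{enumerate}
\end{theorem}

For binary strings, the constant $1/5$ of \cite{DR} thus becomes $0.7219\ldots$ at $n=6k/5$, and it rises to $1$ at $n=3k/2$. The constant $1/3$ becomes $0.6942\ldots$. All of these constants are optimal.

\begin{proof}[Proof Idea]
The upper bounds count subsequences. For the lower bounds, the classifier stores an array of short words, row by row. An example selects one column, guesses one word in each row, and is accepted if some guess is right. The separators that implement this disjunction are needed only between rows, and the rows are very long. A matching argument shows that a single column shatters almost as many examples as it stores bits.
\end{proof}

When the length of the text is unrestricted, the alphabet need not be fixed.

\begin{cor}\label{cor:uniform}
As $k\to\infty$, we have $\VCdim(\HH^*_k)=(1-o(1))k\log q$, uniformly over all $q\ge2$.
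\end{cor}

Finally, storing the array in the text gives the answer for supersequences.

\begin{theorem}\label{th:sup}
There is a constant $c_q$ such that, for all $n\ge4$ and $1\le k\le n$,
\begin{enumerate}
\item $\VCdim(\GG^n_k)\le n\,g_q(k/n)+1$.
\item $\VCdim(\GG^n_k)\ge n\,g_q(k/n)-O(n\eps_n)$, provided that $q=2$ or $k\ge c_qn/\log n$.
\item $n\log q-O(n\eps_n)\le\VCdim(\GG^n_*)\le n\log q$.
\end{enumerate}
\end{theorem}

\subsection{Related work}

\subsubsection{Contiguous pattern matching}
Golovnev, G\"o\"os, Reichman and Shinkar \cite{GGRS} studied communication and learning for patterns that must occur without gaps. The VC dimension in that setting is $O(\log n)$ for every pattern length. Theorem~\ref{th:sub} shows that, when gaps are allowed, it can asymptotically equal the logarithm of the number of classifiers.

\subsubsection{Non-contiguous pattern matching}
The closest work is \cite{DR}, whose notation we keep. Our protocols refine its simulation of the greedy embedding. Bringmann and Chaudhury \cite{BC} treated one-way communication, whereas our protocols are interactive.

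Simulating Boolean operations by subsequence embeddings goes back at least to Lifshits and Lohrey \cite{LL}. Lohrey \cite{Loh} recently used such simulations to prove that binary subsequence detection is hard for $\mathrm{NC}^1$. Lemma~\ref{lem:or} is a gadget of this kind, designed so that its overhead does not depend on the lengths of its inputs. What we call an exact pair is the relation ``just embeds'' of \cite{Loh}.

\subsubsection{Indexing and direct sums}
Our lower bound for $\AI^t_N$ is closely related to P\u{a}tra\c{s}cu's bound for lopsided disjointness \cite{Pat} and to information tradeoffs for augmented indexing \cite{JN,CK}. Its proof uses the direct-sum conditioning of \cite{BBCR}. We regard this bound as a tool, and prove it in the form we need without claiming it as new.

\subsubsection{Counting subsequences}
Cyclic strings have the largest number of distinct subsequences; see Hirschberg and Regnier \cite{HRe}. The number of supersequences of a given length depends only on the length of the pattern, as observed by Chv\'atal and Sankoff \cite{CS}. Our upper bounds use entropy versions of these facts, together with the counting argument that \cite{DR} applies to supersequence classifiers. Our contribution lies in the matching lower bounds.

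\subsubsection{VC dimension}
Eisenstat and Angluin \cite{EA} showed that taking $m$-fold unions can multiply the VC dimension by $\Omega(m\log m)$. Lemma~\ref{lem:code} obtains a similar logarithmic gain from a disjunction. For our application it must have the optimal leading constant.

\section{Communication complexity}

In this section $k\ge6$ and $n\ge2k$. Both protocols begin by making $y$ public, which costs $O(k)$ bits. They then follow the greedy embedding. We write $p$ for the last matched position, which is initially $0$.

\subsection{Deterministic protocols for arbitrary bi-partitions}

\begin{lemma}\label{lem:det}
$\Dw(\SSD^n_k)=O(k\log(n/k))$.
\end{lemma}
\begin{proof}
Both players know $p$. For $r=0,1,2,\dots$, each says whether they hold an occurrence of the next pattern character in $(p,p+2^r]$. At the first success, each player who has such an occurrence sends the least offset, and $p$ is updated. They reject if the interval reaches the end of the text without a success.

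A step that advances by $d$ costs $O(\log(2d))$ bits, where a failed step is regarded as advancing to $n+1$. There are at most $k$ steps, and their advances sum to at most $n+1$. Concavity of the logarithm gives the bound.
\end{proof}

\subsection{Randomized protocols for arbitrary bi-partitions}

\begin{prop}\label{prop:rand}
If $q=2$, then $\Rw(\SSD^n_k)=O(k\log\log(2n/k))$.
\end{prop}
\begin{proof}
Each player reads their own characters of $x$ in order and divides them into maximal runs of equal characters. The \emph{endpoints} of a run are its first and last positions in $x$. If either player has at least $2k$ runs, then $x$ contains $(01)^k$ or $(10)^k$, so it contains $y$ and they accept. Otherwise, each announces the number of their runs and the character of each run.

We first reduce the problem to $O(k)$ comparisons. The position $p$ will be known to one player, whose identity is public. The \emph{current run} of a player is their first run that ends after $p$. Its index is kept public by comparing $p$ with the last positions of successive runs. As $p$ only increases, this takes $O(k)$ comparisons in total.

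Let $c$ be the next pattern character. Consider the first occurrence of $c$ after $p$ among the positions of one player, say Bob.
\begin{itemize}
\item If his current run consists of $c$'s, the occurrence is the first position after $p$ that belongs to him. Whoever knows $p$ can compute it from the bi-partition.
\item Otherwise, it is the first position of his next run, which he knows.
\end{itemize}
If the required run does not exist, both players know that Bob has no such occurrence. The same rules apply to Alice. If neither has an occurrence, they reject. Otherwise, at most one more comparison selects the new $p$.

It remains to implement the comparisons. Divide each position by $\lceil n/k\rceil$, obtaining a quotient in $\{0,\dots,k\}$ and a remainder. Every nonzero position used above belongs to one of four nondecreasing lists of length $O(k)$. For each player, there is the list of run endpoints and the list of positions produced by the first rule. The quotients in each list are announced by sending successive differences in unary, at the outset for endpoints and as they arise otherwise. This costs $O(k)$ bits altogether.

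A comparison is now resolved either by the quotients or by two remainders of $O(\log(2n/k))$ bits. If one player knows both remainders, one bit suffices. Otherwise, as in \cite{Nis}, the players find the longest common prefix by binary search and exchange the next bits, if any. This takes $O(\log\log(2n/k))$ equality queries. Applying Theorem~\ref{th:eq} to the whole protocol finishes the proof.
\end{proof}

\subsection{Lower bounds}

\begin{prop}\label{prop:red}
Let $t=\lfloor k/6\rfloor$ and $M=\lfloor n/k\rfloor$. Under suitable bi-partitions, the following problems reduce to $\SSD^n_k$ without communication.
\begin{enumerate}
\item $\DOM^t_M$ and $\AI^t_{\lfloor\log M\rfloor}$, for every $q\ge2$.
\item $\AI^t_M$, for every $q\ge3$.
\end{enumerate}
\end{prop}
\begin{proof}
In both constructions the text has $t$ segments, each consisting of $M$ cells. Fixed characters may be assigned to either player.

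For $\DOM^t_M$, number the cells of a segment from $0$. Cell $i$ of segment $j$ is $\alpha\alpha0\beta0$. Alice sets $\alpha=1$ if $i=a_j$, Bob sets $\beta=1$ if $i=b_j$, and these characters are $0$ otherwise. Let $y=(11010)^t$. The text and the pattern each have $3t$ ones, so an embedding must match their ones bijectively. If $a_j\le b_j$, then segment $j$ contains $11010$. If $a_j>b_j$, then its second and third ones are adjacent, which prevents an embedding. Hence $y\sub x$ exactly when $a_j\le b_j$ for all $j$.

Next let $N=\lfloor\log M\rfloor$, and take an instance of $\AI^t_N$. Bob reads $Z_j$ as an $N$-bit integer $b_j$. Alice forms $a_j$ by appending $10^{N-I_j}$ to her prefix of $Z_j$. Then $a_j\le b_j$ exactly when $Z_j[I_j]=1$, so $\AI^t_N$ reduces to $\DOM^t_M$.

For the second statement, number the cells from $1$. Cell $i$ of segment $j$ is $\alpha\beta\alpha$. Alice sets $\alpha=2$ if $i=I_j$ and $\alpha=0$ otherwise, while Bob sets $\beta=Z_j[i]$. Let $y=(212)^t$. An embedding must use all $2t$ twos, so $y\sub x$ exactly when $Z_j[I_j]=1$ for all $j$.

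In both constructions the pattern has length at most $5t<k$, and the text is longer by at most $5t(M-1)\le n-k$. Lemma~\ref{lem:pad} gives the required lengths.
\end{proof}

\begin{lemma}\label{lem:ai}
For all $t\ge1$ and $N\ge512$, we have $R(\AI^t_N)=\Omega(t\log N)$.
\end{lemma}
\begin{proof}
Define an input distribution $\mu$ as follows. Independently for each $j$, choose $I_j$ uniformly, and then choose $Z_j$ uniformly subject to $Z_j[I_j]=1$. Let $\nu_j$ be defined in the same way, except that $Z_j[I_j]=0$ for this one $j$. Let $\nu$ be the average of the $\nu_j$, and put $c=(t\log N)/100$. We claim that every rectangle $S$ satisfies
\begin{equation}\label{eq:corrupt}
\mu(S)\ge2^{-c}\quad\Longrightarrow\quad\nu(S)\ge\mu(S)/4.
\end{equation}

This implies the lemma. Indeed, reduce the error of a protocol to $1/40$ by repetition, and fix its coins so that its errors under $\mu$ and $\nu$ sum to at most $1/20$. If the resulting cost is $C$, then summing \eqref{eq:corrupt} over the accepting rectangles gives $1/20\ge(19/20-2^{C-c})/4$. Thus $C\ge c-1$.

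To prove \eqref{eq:corrupt}, let $P$ be $\mu$ conditioned on $S$. Expectations and entropies below are taken under $P$. Put
\[
V_j=(Z_1,\dots,Z_{j-1},X_{j+1},\dots,X_t).
\]
Under either $\mu$ or $\nu_j$, condition on $(V_j,X_j,Z_j)=(v,\xi,z)$. The remaining inputs $X_{<j}$ and $Z_{>j}$ are then independent, with laws depending only on $v$. The conditional probability of $S$ therefore factors as $A_j(v,\xi)B_j(v,z)$, with the same nonnegative functions for both distributions.

For a bit string $\zeta$ of length less than $N$, let $B_j(v,\zeta)$ be the average of $B_j(v,z)$ over all extensions $z\in\{0,1\}^N$ of $\zeta$. Given $j$ and $v$, call $\zeta$ \emph{biased} if
\[
B_j(v,\zeta0)<B_j(v,\zeta1)/2.
\]
Let $\beta_j$ be the probability under $P$ that the prefix in $X_j$ is not biased. The pair $(V_j,X_j)$ has the same law under $\mu$ and $\nu_j$. If it equals $(v,\xi)$ and the prefix in $\xi$ is $\zeta$, then the conditional probabilities of $S$ are $A_j(v,\xi)B_j(v,\zeta1)$ and $A_j(v,\xi)B_j(v,\zeta0)$, respectively. Hence $\nu_j(S)\ge\beta_j\mu(S)/2$, and it suffices to show that $\sum_j\beta_j\ge t/2$.

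Let $\rho_j$ count the biased proper prefixes of $Z_j$ that have length at least $I_j$. Under $P$, given $(V_j,X_j)=(v,\xi)$, the string $Z_j$ is distributed on the extensions of $\zeta1$ in proportion to $B_j(v,\cdot)$. After any prefix counted by $\rho_j$, the next bit is therefore $1$ with probability more than $2/3$. Its Kullback--Leibler divergence from a uniform bit is at least $1-H(1/3)>1/13$. Since $(V_j,X_j)$ is a function of $(X,Z_{<j})$, the chain rule and convexity give
\begin{align}
c\ge\KL(P\|\mu)
&\ge\sum_j\EE\,\KL\big(P_{Z_j\mid X,Z_{<j}}\,\big\|\,\mu_{Z_j\mid X_j}\big)\notag\\
&\ge\sum_j\EE\,\KL\big(P_{Z_j\mid V_j,X_j}\,\big\|\,\mu_{Z_j\mid X_j}\big)
\ge\frac1{13}\sum_j\EE\rho_j.\label{eq:rho}
\end{align}

Given $Z_j$ and $V_j$, we can encode $I_j$ as follows. One bit says whether the prefix in $X_j$ is biased. If it is, then $\rho_j$ identifies it, and we write $\rho_j$ in unary with $\rho_j+1$ bits. Otherwise we write $I_j$ with $\lceil\log N\rceil$ bits. This is a prefix code, so
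\[
H(I_j\mid Z_j,V_j)\le2+\EE\rho_j+\beta_j\log N.
\]
On the other hand, $(I,Z)$ is uniform under $P$ on at least $N^t2^{(N-1)t-c}$ values, and $H(Z)\le Nt$. Using \eqref{eq:rho}, we obtain
\begin{align*}
t\log N-t-c&\le H(I\mid Z)=\sum_jH(I_j\mid Z,I_{>j})\\
&\le\sum_jH(I_j\mid Z_j,V_j)\le2t+13c+(\log N)\sum_j\beta_j.
\end{align*}
As $\log N\ge9$, the average of the $\beta_j$ is at least $1-1/3-14/100>1/2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:cc}}

\begin{proof}
The upper bounds are Lemma~\ref{lem:det} and Proposition~\ref{prop:rand}. For the lower bounds, take $t=\Omega(k)$ and $M\ge2$ as in Proposition~\ref{prop:red}.

The matrix of $\DOM^t_M$ is a tensor power of an invertible triangular matrix, so it has rank $M^t$. The inequality $D(f)\ge\log\operatorname{rank}(f)$ (see \cite{KN}) gives $\Dw(\SSD^n_k)\ge t\log M$.

When $n/k$ exceeds a sufficiently large constant, Proposition~\ref{prop:red} and Lemma~\ref{lem:ai} give the randomized lower bounds $\Omega(t\log\log M)$ for $q=2$ and $\Omega(t\log M)$ for $q\ge3$. When $n/k$ is bounded, both claimed bounds are $\Omega(k)$. This follows from Theorem~\ref{th:disj}, since $\DOM^t_2$ is a restriction of $\DOM^t_M$.
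\end{proof}

\section{VC dimension}

We first find a large shattered set for a simpler family of classifiers. We then express those classifiers by subsequence containment with almost no increase in length.

\subsection{Agreement classifiers}

Let $W$ be a set of size $K$. Two vectors $z,f\in W^K$ \emph{agree somewhere} if $z_j=f_j$ for some $j$. A vector $z$ defines a classifier that accepts the vectors with which it agrees somewhere. There are $K^K$ such classifiers, so the following bound is asymptotically optimal.

\begin{lemma}\label{lem:code}
There is a constant $K_0$ such that, for $K\ge K_0$, these classifiers shatter a set $F\subseteq W^K$ with $|F|\ge K(\log K-4\log\log K)>0$.
\end{lemma}
\begin{proof}
Let $B=\lfloor K-K/\log K\rfloor$ and $r=\lfloor\log K-3\log\log K\rfloor$. Choose labels $\lambda(c,j)\in\{0,1\}^r$ independently and uniformly for $c\in[B]$ and $j\in[K]$. We claim that, with positive probability, every map $b:[B]\to\{0,1\}^r$ admits an injection $\pi:[B]\to[K]$ with
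\begin{equation}\label{eq:match}
\lambda(c,\pi(c))=b(c)\qquad\text{for all }c\in[B].
\end{equation}

Suppose this fails for some $b$. By Hall's theorem, there are sets $S\subseteq[B]$ and $J\subseteq[K]$, of sizes $a\ge1$ and $a-1$, such that $\lambda(c,j)\ne b(c)$ whenever $c\in S$ and $j\notin J$. For a given $a$, there are at most $K^{3a}$ choices of $S$, $J$ and the restriction of $b$ to $S$. Each choice has this property with probability at most
\[
(1-2^{-r})^{a(K-B)}\le\exp\big(-a(\log K)^2\big).
\]
For large $K$ we have $\sum_{a\ge1}K^{3a}\exp(-a(\log K)^2)<1$, which proves the claim.

Fix such labels. Identify $[B]$ with a subset of $W$, and let $\ast$ and $\#$ be two further elements. For $c\in[B]$ and $i\in[r]$, define $f^{c,i}\in W^K$ by
\[
f^{c,i}_j=\begin{cases}c&\text{if bit $i$ of $\lambda(c,j)$ is $1$,}\\ \#&\text{otherwise.}\end{cases}
\]
A desired labeling of these $Br$ vectors is a map $b:[B]\to\{0,1\}^r$. Take $\pi$ as in \eqref{eq:match}, set $z_{\pi(c)}=c$ for every $c$, and fill the other coordinates of $z$ with $\ast$. The vectors $z$ and $f^{c,i}$ can agree only at $\pi(c)$, and they do so exactly when bit $i$ of $b(c)$ is $1$. The vectors $f^{c,i}$ are thus distinct and shattered. Finally, $Br\ge K(\log K-4\log\log K)$ for large $K$.
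\end{proof}

\subsection{From agreement to containment}

Let $U=12\cdots(q-1)0$, so that $U=10$ for binary strings. Every string of length $m$ is a subsequence of $U^m$.

\begin{definition}[Defect]
A pair $(y,x)$ has \emph{defect at most} $\sigma$ if $y\sub U^{b+\sigma}$ and $U^b\sub x$ for some integer $b\ge0$.
\end{definition}

Such a pair satisfies both $y\sub xU^\sigma$ and $y\sub U^\sigma x$. Bounds on the defect add when pairs are concatenated. The next lemma computes a disjunction at a cost that depends only on the number of pairs and their defects.

\begin{lemma}\label{lem:or}
For integers $m,\sigma\ge1$, there are strings $u,v$ of length $O(m\sigma)$ with the following property. Whenever $(y_1,x_1),\dots,(y_m,x_m)$ have defect at most $\sigma$,
\[
y_1uy_2u\cdots uy_m\sub x_1vx_2v\cdots vx_m
\quad\Longleftrightarrow\quad y_j\sub x_j\text{ for some }j.
\]
\end{lemma}
\begin{proof}
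Put $\Delta=m(\sigma+3)$ and
\[
u=1\,0^{\Delta+2}\,1,\qquad v=1\,0^{\Delta+2}\,U^{\Delta+1}\,0^{\Delta+2}\,1.
\]
First consider two pairs $(y,x)$ and $(y',x')$ of defect at most $\Delta$. We show that $yuy'\sub xvx'$ if and only if $y\sub x$ or $y'\sub x'$.

If $y\sub x$, combine $y10^{\Delta+2}\sub x10^{\Delta+2}$ with $1y'\sub U^{\Delta+1}x'$. If $y'\sub x'$, combine $y1\sub xU^{\Delta+1}$ with $0^{\Delta+2}1y'\sub0^{\Delta+2}1x'$.

Now suppose that neither holds but $yuy'\sub xvx'$. Since $y\not\sub x$, the first character of $u$ is matched strictly after the first character of $v$. Being a $1$, it is matched no earlier than the start of the central factor $U^{\Delta+1}$. Symmetrically, the last character of $u$ is matched no later than the end of that factor. So $u\sub U^{\Delta+1}$, which is impossible because $u$ has $\Delta+2$ zeros.

The pair $(u,v)$ has defect at most $3$, since $|u|=\Delta+4$ and $U^{\Delta+1}\sub v$. The first $j$ pairs, joined by $(u,v)$, therefore have defect at most $j(\sigma+3)\le\Delta$. The lemma follows by induction on $j$.
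\end{proof}

We next need a way to inspect one word in a long row while keeping the defect small.

\begin{definition}[Exact pairs]
A pair $(y,x)$ is \emph{exact} if $y$ is a subsequence of $x$ but not of any proper prefix of $x$.
\end{definition}

If $(y,x)$ is exact, then for all strings $y'$ and $x'$,
\begin{equation}\label{eq:cancel}
yy'\sub xx'\quad\Longleftrightarrow\quad y'\sub x'.
\end{equation}
It follows that a concatenation of exact pairs is exact.

\begin{definition}[Codes, rows and probes]
Let $s\ge1$, and let $W\subseteq\Sigma^L$ be nonempty.
\begin{itemize}
\item $W$ is a \emph{pattern code} if $(w,U^s)$ is exact for every $w\in W$. Its \emph{parameters} are $(\kappa,\theta)=(L,\,qs-L)$.
\item $W$ is a \emph{text code} if every $w\in W$ begins with $U$ and $(U^s,w)$ is exact. Its parameters are $(\kappa,\theta)=(qs,\,L-qs)$.
\end{itemize}
In both cases the exact pairs have pattern length $\kappa$ and text length $\kappa+\theta$. Given $\ell\ge1$, a \emph{row} is a concatenation $w_1\cdots w_\ell$ of words from $W$. For $a\in[\ell]$ and $w\in W$, the corresponding \emph{probe} is
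\[
P_a(w)=U^{s(a-1)}\,w\,U^{s(\ell-a)}.
\]
\end{definition}

\begin{lemma}\label{lem:probe}
For a pattern code, let $(y,x)=(w_1\cdots w_\ell,P_a(w))$. For a text code, let $(y,x)=(P_a(w),w_1\cdots w_\ell)$. In both cases $(y,x)$ has defect at most $L$, and $y\sub x$ if and only if $w_a=w$.
\end{lemma}
\begin{proof}
The pair $(y,x)$ is a concatenation of $\ell$ pairs. All but the $a$th are exact and have defect $0$. The $a$th consists of two strings of length $L$, so it has defect at most $L$. This gives the bound on the defect, and shows that $w_a=w$ implies $y\sub x$.

Conversely, suppose that $y\sub x$ and $w_a\ne w$. Neither of these two words is a subsequence of the other, and by exactness both end in $0$. Put $z=w_{a+1}\cdots w_\ell$ and $b=s(\ell-a)$, and cancel the first $a-1$ pairs using \eqref{eq:cancel}.

For a pattern code we get $w_az\sub wU^b$. The last character of $w_a$ must be matched after $w$, so $0z\sub U^b$ and $b\ge1$. The only zero in $U$ is its last character, and hence $z\sub U^{b-1}$. This contradicts the exactness of $(z,U^b)$.

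For a text code we get $wU^b\sub w_az$, and in the same way $0U^b\sub z$. Thus $z$ is nonempty, so $z=Uz'$ for some $z'$. The first zero of $z$ is the last character of this prefix $U$, so $U^b\sub z'$. Then $U^{b+1}\sub z$, which contradicts the exactness of $(U^b,z)$.
\end{proof}

\begin{example}
For $q=2$ and $s=2$, the set $\{100,110,010\}$ is a pattern code. The row $110\cdot010$ is a subsequence of $P_1(110)=110\cdot1010$, but not of $P_1(100)=100\cdot1010$.
\end{example}

\begin{prop}\label{prop:main}
There is a constant $C$, depending only on $q$, with the following property. Let $W\subseteq\Sigma^L$ be a code with parameters $(\kappa,\theta)$ and size $K\ge K_0$. Let $M$ be a positive multiple of $K$ such that
\begin{equation}\label{eq:budget}
M\kappa+CK^2L\le k\qquad\text{and}\qquad M\theta+CK^2L\le n-k.
\end{equation}
Then $M(\log K-4\log\log K)$ is a lower bound on $\VCdim(\HH^n_k)$ if $W$ is a pattern code, and on $\VCdim(\GG^n_k)$ if $W$ is a text code.
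\end{prop}
\begin{proof}
Put $\ell=M/K$. Take $F\subseteq W^K$ from Lemma~\ref{lem:code}, and take $u,v$ from Lemma~\ref{lem:or} with $m=K$ and $\sigma=L$.

A classifier is specified by a $K\times\ell$ array $(z_{j,a})$ over $W$, and consists of its $K$ rows. An example is specified by a pair $(a,f)\in[\ell]\times F$, and consists of the probes $P_a(f_1),\dots,P_a(f_K)$. For a pattern code, we join the rows by $u$ to form the pattern and the probes by $v$ to form the text. For a text code, we join the probes by $u$ to form the pattern and the rows by $v$ to form the text.

By Lemmas~\ref{lem:or} and~\ref{lem:probe}, the example $(a,f)$ is accepted exactly when column $a$ agrees somewhere with $f$. The columns can be chosen independently, and each can produce any labeling of $F$. All $\ell|F|\ge M(\log K-4\log\log K)$ examples are therefore distinct and shattered.

The patterns have a common length $k'$ and the texts a common length $n'$, where
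\begin{align*}
k'&=K\big((\ell-1)\kappa+L\big)+(K-1)|u|,\\
n'-k'&=K(\ell-1)\theta+(K-1)(|v|-|u|).
\end{align*}
Both $u$ and $v$ have length $O(KL)$. For $C$ large enough, \eqref{eq:budget} thus gives $k'<k$ and $n'-k'\le n-k$, and Lemma~\ref{lem:pad} applies.
\end{proof}

To count codewords, we use a standard consequence of Stirling's formula. Let $(p_e)$ be a distribution on at most $q$ points, let $\Lambda\ge2$, and let $L_e=p_e\Lambda+O(1)$ be nonnegative integers. Then, uniformly in $p$,
\begin{equation}\label{eq:stirling}
\log\frac{(\sum_eL_e)!}{\prod_eL_e!}=\Lambda H(p)+O(\log\Lambda).
\end{equation}

\subsection{Proof of Theorem \ref{th:sub}}

\begin{proof}
\emph{Upper bounds.} Let $x$ belong to a shattered set of size $d\ge1$. Then at least $2^{d-1}$ patterns of the class are subsequences of $x$.

Encode a subsequence $y$ of $x$ by a sequence $(e_j)$ as follows. Let $e_j$ be the number of distinct characters that the greedy embedding skips while searching for $y_j$. Then $0\le e_j\le q-1$ and $\sum_j(e_j+1)\le n$. The encoding is injective, because $y_j$ is the $(e_j+1)$st distinct character to appear after the previous match.

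Choose $y$ uniformly among the distinct length-$k$ subsequences of $x$. The average of the distributions of $e_1,\dots,e_k$ has mean at most $(n-k)/k$. Subadditivity and concavity of entropy give
\[
d-1\le H(y)\le\sum_{j=1}^kH(e_j)\le k\,h_q\Big(\frac{n-k}k\Big).
\]
For patterns of any length, let $N_m$ count the sequences over $[q]$ with sum $m$. We have $N_0=1$, and $N_m=N_{m-1}+\dots+N_{m-q}$ for $m\ge1$, where terms with negative index vanish. By induction, $N_m\le\varphi_q^m$. Hence $2^{d-1}\le\sum_{m\le n}N_m=O(\varphi_q^n)$.

\medskip
\emph{Lower bound for $\HH^n_k$.} We may assume that $k$ is large. Put $\tau=(n-k)/k$. If $\tau<1/\log k$, then $h_q(\tau)\le H(\tau)+\tau\log q=O(\eps_k)$, and there is nothing to prove. So assume that $n-k\ge k/\log k$.

Let $p$ be a distribution attaining $h_q(\tau)$. Let $L$ be the largest multiple of $q$ with $q^L\le k^{1/3}$, so that $L=\Theta(\log k)$. Define
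\[
L_e=q\lfloor p_eL/q\rfloor\quad(1\le e<q),\qquad L_0=L-\sum_{e\ge1}L_e,\qquad\theta=\sum_eeL_e.
\]
Then $\theta\le\tau L$, and $L+\theta=qs$ for some integer $s$.

Embed a word greedily in $UUU\cdots$, and record the number of characters skipped at each step. This is a bijection from $\Sigma^L$ to $\{0,\dots,q-1\}^L$. Let $W$ consist of the words whose record contains each value $e$ exactly $L_e$ times. The embedding of such a word ends at position $L+\theta=qs$. Thus $W$ is a pattern code with parameters $(L,\theta)$. Its size $K$ is at most $k^{1/3}$, and \eqref{eq:stirling} gives
\[
\log K=L\,h_q(\tau)+O(\log L).
\]
If $K<K_0$, then again $h_q(\tau)=O(\eps_k)$. We may therefore assume that $K\ge K_0$.

Let $M$ be the largest multiple of $K$ not exceeding $(1-1/\log k)k/L$. Then
\[
k-ML\ge\frac k{\log k},\qquad n-k-M\theta\ge\frac{n-k}{\log k}\ge\frac k{(\log k)^2}.
\]
Both quantities exceed $CK^2L=O(k^{2/3}\log k)$, so \eqref{eq:budget} holds. Since $\log\log K=O(\log L)$, Proposition~\ref{prop:main} yields
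\[
\VCdim(\HH^n_k)\ge\Big(1-O\Big(\frac1{\log k}\Big)\Big)\frac kL\big(L\,h_q(\tau)-O(\log L)\big)=k\,h_q(\tau)-O(k\eps_k).
\]

\medskip
\emph{Lower bound for $\HH^n_*$.} The numbers $p_e=\varphi_q^{-(e+1)}$, for $0\le e<q$, form a distribution. Write its mean as $\gamma-1$. Its entropy is then $\gamma\log\varphi_q$. For $k=\lfloor n/\gamma\rfloor$ we have $(n-k)/k\ge\gamma-1$. For large $n$, the first part gives
\[
\VCdim(\HH^n_*)\ge\VCdim(\HH^n_k)\ge k\gamma\log\varphi_q-O(k\eps_k)=n\log\varphi_q-O(n\eps_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
There are $q^k$ classifiers, so the dimension is at most $k\log q$. For each fixed $q$, the lower bound follows from Theorem~\ref{th:sub} with $n=qk$. To obtain uniformity, it suffices to prove that $\VCdim(\HH^*_k)\ge k(\log q-2)$ for $q\ge4$.

Let $r=\lfloor\log q\rfloor-1$. Choose disjoint subalphabets $A_0,A_1$ of size $2^r$, and label the characters of each by $\{0,1\}^r$. We use the patterns $y$ with $y_j\in A_{j\bmod2}$ for all $j$. For $(j,i)\in[k]\times[r]$, form a text with $k$ segments. For $j'\ne j$, segment $j'$ lists all of $A_{j'\bmod2}$. Segment $j$ lists the characters of $A_{j\bmod2}$ whose $i$th bit is $1$.

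Consecutive characters of $y$ cannot be matched in the same segment, so an embedding uses exactly one character from each segment. This text therefore contains $y$ if and only if the $i$th bit of $y_j$ is $1$. Hence these $kr\ge k(\log q-2)$ texts are shattered.
\end{proof}

\subsection{Supersequence classifiers}

It remains to apply Proposition~\ref{prop:main} to text codes.

\begin{proof}[Proof of Theorem \ref{th:sup}]
Put $\alpha=k/n$.

\medskip
\emph{Upper bound.} Let $y$ belong to a shattered set of size $d\ge1$. Then at least $2^{d-1}$ texts contain $y$, and at least $2^{d-1}$ do not. On a uniformly random text, the greedy embedding advances with probability $1/q$ at each position until it finishes. So a random text contains $y$ with probability $\Pr[\operatorname{Bin}(n,1/q)\ge k]$. By the Chernoff bound, either this probability or its complement is at most $2^{-n\delta}$, where
\[
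\delta=\alpha\log\frac{\alpha}{1/q}+(1-\alpha)\log\frac{1-\alpha}{1-1/q}=\log q-g_q(\alpha).
\]
Hence $2^{d-1}\le q^n2^{-n\delta}=2^{ng_q(\alpha)}$.

\medskip
\emph{Lower bound.} Assume that $n$ is large, and let $\Lambda=\lfloor(\log n)/(3\log q)\rfloor$. Choose $c_q$ so that $k\ge c_qn/\log n$ implies $\alpha\Lambda\ge2q$. If $1-\alpha<1/\log n$, or if $q=2$ and $\alpha\Lambda<2q$, then $g_q(\alpha)=O(\eps_n)$ and there is nothing to prove. We may thus assume that $\alpha\Lambda\ge2q$ and $1-\alpha\ge1/\log n$. In particular, both $k$ and $n-k$ are at least $n/\log n$. Put
\[
s=\lfloor\alpha\Lambda/q\rfloor\ge2,\qquad\kappa=qs,\qquad\theta=\lfloor(1-\alpha)\Lambda\rfloor,\qquad L=\kappa+\theta\le\Lambda.
\]

Let $W$ consist of all words $Uw'$ of length $L$ for which $(U^{s-1},w')$ is exact. This is a text code with parameters $(\kappa,\theta)$. To specify $w'$, choose the $\theta$ positions skipped by the greedy embedding, none of which may be the last position. Each skipped position may hold any character except the one being sought. By \eqref{eq:stirling}, the size $K\le n^{1/3}$ of $W$ satisfies
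\[
K=\binom{L-q-1}{\theta}(q-1)^\theta,\qquad\log K=\Lambda\,g_q(\alpha)+O(\log\Lambda).
\]
If $K<K_0$, then $g_q(\alpha)=O(\eps_n)$ and we are done.

Otherwise, let $M$ be the largest multiple of $K$ not exceeding $(1-1/\log n)n/\Lambda$. Since $\kappa\le\alpha\Lambda$ and $\theta\le(1-\alpha)\Lambda$, both $k-M\kappa$ and $n-k-M\theta$ are at least $n/(\log n)^2$. This exceeds $CK^2L$, so Proposition~\ref{prop:main} gives
\[
\VCdim(\GG^n_k)\ge M(\log K-4\log\log K)\ge n\,g_q(\alpha)-O(n\eps_n).
\]

\medskip
\emph{Patterns of any length.} The class $\GG^n_*$ has $q^n$ members, which gives the upper bound. For the lower bound, take $k=\lceil n/q\rceil$. The function $g_q$ is smooth near $1/q$ and $g_q(1/q)=\log q$, so $n\,g_q(k/n)\ge n\log q-O(1)$.
\end{proof}

\section{Future directions}

We do not know the true size of the lower-order term in Theorem~\ref{th:sub}. For binary strings, is $k-\VCdim(\HH^*_k)=O(k^{1-c})$ for some $c>0$? Since our error terms are additive, they also leave open the order of growth when $n-k$ is very small compared with $k$, and, for supersequence classifiers, when $k$ is very small compared with $n$. The only non-explicit step in our shattered sets is the choice of labels in Lemma~\ref{lem:code}, and an explicit choice would be of interest. For communication, it remains to treat the range $k<n<2k$ and alphabets whose size grows with the input.

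\end{document}
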